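# Error Bounds for the Eigenvalues of the Kernel Matrix Beyond the Stochastic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Braun (2006) bounded the error between the eigenvalues of a kernel matrix and those of the integral operator by quantities which scale with the eigenvalue. For $n$ independent points, no such bound can be faster than $n^{-1/2}$. We prove scaling bounds which pass this rate when the $n$ points are selected from a larger sample. For every kernel with diagonal bounded by $K$, a polynomial time procedure using only kernel evaluations yields an ordinary $n\times n$ kernel matrix in which each fixed eigenvalue has error $O(1/n)$ and every eigenvalue has error $O(Kn^{-3/4})$. No smoothness, decay or gap condition is needed. For bounded eigenfunctions the bound is fully relative. If the points may carry weights, a bound of order $n^{-3/4}$ holds for every Mercer kernel, with $K$ replaced by the sum of the eigenvalues beyond index $c\sqrt n$. Matching lower bounds show that the exponent $3/4$, and the rates obtained under polynomial and exponential decay, are optimal among all choices of points.

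**Keywords:** kernel matrix, eigenvalues, relative perturbation bounds, thinning, quadrature

## 1. Introduction

Kernel principal component analysis and the Nyström method both replace an integral operator with eigenvalues $\lambda_i$ by an $n\times n$ kernel matrix with eigenvalues $l_i$. Since the $\lambda_i$ usually span many orders of magnitude, a useful bound on $|l_i-\lambda_i|$ has to become small with $\lambda_i$. Braun (2006) derived such bounds from a perturbation inequality which holds for arbitrary points. He evaluated it for independent samples and two classes of kernels, obtaining rates slower than $n^{-1/2}$, and proposed fully relative bounds and non-random points as subjects for further work.

For independent samples the rate $n^{-1/2}$ has since been reached (see Section 9). It cannot be improved, because for a simple eigenvalue $\sqrt n(l_i-\lambda_i)$ is asymptotically normal with variance $\lambda_i^2\operatorname{Var}_\mu(\psi_i^2)$ (Koltchinskii and Giné, 2000). This leaves open how accurate a kernel matrix of size $n$ can be when its points are well chosen.

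One might expect no gain without smoothness. Take the uniform distribution on $\{1,\dots,2n\}$ and the features $(e_0+e_x)/\sqrt2$. For any $n$ points, the first row of the difference between the empirical and the true second moment matrix has norm at least $(8n)^{-1/2}$ (compare Bansal et al., 2023, Section 1.1). Weyl's inequality therefore cannot give more than the stochastic rate.

We show that the eigenvalues are nevertheless more accurate. Their optimal worst-case error is of order $n^{-3/4}$, with no logarithmic factor. The reason is that errors which couple eigenvalues of different magnitude enter only in second order. The first order errors come from nearby eigenvalues. Large eigenvalues have few neighbors, so these errors can be balanced by the choice of points. Small eigenvalues may have many neighbors, but their errors are small by scaling. The two regimes meet at $\lambda_i\approx K/\sqrt n$.

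### Overview

Section 2 states the results, and Sections 3–6 prove the upper bounds. Section 7 computes rates, and Section 8 gives the examples which establish optimality. Earlier work is discussed in Section 9 and open questions in Section 10. The published results used in the proofs are stated in the Appendix.

## 2. The Main Results

We give a deterministic perturbation bound, estimates for Braun's two classes of kernels, an estimate for arbitrary Mercer kernels, and lower bounds.

### 2.1 Preliminaries

Let $k(x,y)=\sum_j\lambda_j\psi_j(x)\psi_j(y)$ be a Mercer kernel on a probability space $(\mathcal X,\mu)$. The series converges pointwise, the $\psi_j$ are orthonormal in $L^2(\mu)$, and the $\lambda_j$ are positive, non-increasing and summable. Put $\Lambda_{>r}=\sum_{j>r}\lambda_j$.

A measure $\nu=\sum_{a=1}^n w_a\delta_{x_a}$ with $w_a\ge0$ defines the matrix
$$[\mathbf K_n]_{ab}=\sqrt{w_aw_b}\,k(x_a,x_b),$$
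whose eigenvalues, padded with zeros, are $l_1\ge l_2\ge\dots$. Unless weights are mentioned, $w_a=1/n$, so that $\mathbf K_n$ is the usual normalized kernel matrix. If $k$ has finite rank, $l_i$ vanishes beyond that rank, so we only consider indices with $\lambda_i>0$.

For $u:\mathcal X\to\ell^2$ write $\nu[u]=\int uu^\top d\nu$. With $\phi=(\sqrt{\lambda_j}\psi_j)_j$, the operator $\mu[\phi]$ is diagonal with entries $\lambda_j$, and $\nu[\phi]$ has the same non-zero eigenvalues as $\mathbf K_n$. We use $\|\cdot\|$ for the Euclidean and the operator norm, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. For kernels, $k\preceq k'$ means that $k'-k$ is positive semidefinite, and $k^2$ is the pointwise square. The letter $C$ denotes absolute constants which may change from line to line.

The spectrum enters the bounds in two ways. The *effective dimension* at level $\tau$ is
$$d(\tau)=1+\sum_j\min(1,\lambda_j/\tau).$$
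Let $J_i=\{j:\lambda_i/2\le\lambda_j\le2\lambda_i\}$ and $m_i=|J_i|$. For $\gamma>0$, the *crowding radius* $\rho_i(\gamma)$ is the unique positive solution of
$$\rho=\gamma^2\sum_{j\in J_i}\frac1{|\lambda_j-\lambda_i|+\rho}.\tag{1}$$
It increases with $\gamma$ and satisfies $\gamma\le\rho_i(\gamma)\le\gamma\sqrt{m_i}$. The lower value is attained if $J_i=\{i\}$, and the upper value if $\lambda_i$ has multiplicity $m_i$.

**Selecting the points.** Let $h$ be a positive semidefinite kernel with $h(x,x)\le1$. Draw a pool of $N=2^Tn$ independent points from $\mu$, where $T\ge0$, and halve it $T$ times as follows.

1. Arrange the current points in pairs $(y_a,y_a')$, $1\le a\le q$, and set
$$G_{ab}=h(y_a,y_b)-h(y_a,y_b')-h(y_a',y_b)+h(y_a',y_b').$$
2. Apply the Gram–Schmidt walk (Theorem A.1) to the columns of $((I+G)/5)^{1/2}$, which have norm at most one. Multiply its output by one independent fair sign to obtain $\xi\in\{\pm1\}^q$.
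3. Keep $y_a$ if $\xi_a=1$, and $y_a'$ otherwise.

We call the remaining $n$ points an *$h$-thinned sample*. For $N=n$ it is an independent sample, as in Braun's theorems. The procedure combines kernel thinning (Dwivedi and Mackey, 2024; Carrell et al., 2025) with the design of Harshaw et al. (2024).

### 2.2 The Basic Perturbation Bound

We cap the large eigenvalues instead of truncating the small ones. Given $i$ and $\eta>0$, set
$$\tilde\lambda_j=\min(\lambda_j,2\lambda_i),\qquad \omega_j=\frac1{|\tilde\lambda_j-\lambda_i|+\eta},\qquad u=\Big(\sqrt{\omega_j\tilde\lambda_j}\,\psi_j\Big)_j.\tag{2}$$

**Theorem 1 (Basic Perturbation Bound)** *For any points and weights, $\|\nu[u]-\mu[u]\|\le1$ implies $|l_i-\lambda_i|\le\eta$.*

This is a capped version of a criterion of Reiß and Wahl (2020); see also Jirak and Wahl (2020, Proposition 1). The new results are the estimates which follow.

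### 2.3 Estimates I: Bounded Eigenfunctions

**Theorem 2 (Bounded Eigenfunctions)** *Assume $|\psi_j(x)|\le M$ for all $j$ and $x$. For $0<\delta<1$ let*
$$D_i=1+i+\frac{\Lambda_{>i}}{\lambda_i},\qquad L_i=\log\frac{3D_i}{\delta},\qquad \beta_i=\frac{12M^2\lambda_iD_i\log_2(4i)}{n}.$$
*For the kernel $h$ in (9) below, an $h$-thinned sample satisfies, with probability at least $1-\delta$ and for all $i$ simultaneously,*
$$|l_i-\lambda_i|\le C\left(M\lambda_i\sqrt{\frac{D_iL_i}{N}}+\rho_i\Big(\min\Big\{\beta_i,\frac{M\lambda_i}{\sqrt n}\Big\}\Big)+\beta_iL_i^{3/2}\right).$$

Suppose that $N\ge n^2$, and that $\lambda_j=j^{-\alpha}$ with $\alpha>1$ or $\lambda_j=e^{-\alpha j}$ with $\alpha>0$. Then the bound gives
$$\frac{|l_i-\lambda_i|}{\lambda_i}\le C_\alpha M^2\,\frac in\,\log^{5/2}\frac{3i}{\delta}\qquad\text{for all }i.\tag{3}$$
There is no absolute error term, and the rate is $1/n$.

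### 2.4 Estimates II: Bounded Kernel Function

For bounded kernels, the selection needs no knowledge of the eigenvalues or eigenfunctions.

**Theorem 3 (Bounded Kernel Function)** *Assume $k(x,x)\le K$ for all $x$, and let $h=k^2/K^2$. For $0<\delta<1$ let $d_i=d(\max\{\lambda_i,K/n\})$ and $L_i=\log(3d_i/\delta)$. An $h$-thinned sample satisfies, with probability at least $1-\delta$ and for all $i$ simultaneously,*
$$|l_i-\lambda_i|\le C\left(\sqrt{\frac{K\lambda_iL_i}{N}}+\min\Big\{\sqrt{\frac{K\lambda_i}{n}},\ \rho_i\Big(\frac Kn\Big)\Big\}+\frac{KL_i^{3/2}}{n}\right).$$

The first term is the sampling error of the pool. It is absorbed by the last term once $N\ge n^2$.

**Corollary 4** *If in addition $N\ge n^2$, then with probability at least $1/2$, for all $i$,*
$$|l_i-\lambda_i|\le C\min\left\{\frac Kn\sqrt{\frac K{\lambda_i}},\ \ \sqrt{\frac{K\lambda_i}{n}}+\frac{K\log^{3/2}(2n)}{n}\right\}.$$
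*In particular, $\max_i|l_i-\lambda_i|\le CKn^{-3/4}$.*

The proof also applies when the pool is a fixed data set and $\mu$ is its empirical distribution, in which case the sampling term disappears. Thus every positive semidefinite matrix of size $2^Tn$ with diagonal at most one has an $n\times n$ principal submatrix whose normalized eigenvalues agree with its own up to $Cn^{-3/4}$.

### 2.5 Estimates III: Arbitrary Mercer Kernels

With weights, no boundedness assumption is needed, and a tail sum takes the place of $K$.

**Theorem 5 (Arbitrary Mercer Kernel)** *There is an absolute constant $c>0$ with the following property. Let $n\ge c^{-2}$, $r=\lfloor c\sqrt n\rfloor$ and $K_*=\Lambda_{>r}$. There are at most $n$ points, with positive weights summing to one, such that for all $i$*
$$|l_i-\lambda_i|\le C\begin{cases}K_*/n&\text{if }\lambda_i>2K_*/r,\\[2pt] \sqrt{K_*\lambda_i/n}+K_*(\log n)^{3/2}/n&\text{otherwise.}\end{cases}$$
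*In particular, $\max_i|l_i-\lambda_i|\le Cn^{-3/4}\Lambda_{>r}$.*

For comparison, Braun's perturbation argument, applied to a rule which integrates $k(x,x)$ and all $\psi_j\psi_{j'}$ with $j,j'\le r$ exactly, gives the bound $\lambda_r+\Lambda_{>r}$. Such a rule also uses of the order of $r^2$ points.

### 2.6 Optimality

**Theorem 6 (Lower Bounds)**

*(a) Let $m\ge1$ and $K/n\le\lambda\le K/(2m)$. There is a kernel of rank $m$ with $k(x,x)\le K$ and $\lambda_1=\dots=\lambda_m=\lambda$ such that any $n$ equally weighted points satisfy*
$$\max_{i\le m}|l_i-\lambda_i|\ge\frac1{12}\min\Big\{\sqrt{\frac{K\lambda}n},\ \frac{K\sqrt m}{n}\Big\}.$$

*(b) Let $m=\lceil4\sqrt n\rceil-1$ and $\lambda>0$. There is a kernel of rank $m$ with $\lambda_1=\dots=\lambda_m=\lambda$, $|\psi_j|\le2$ and $k(x,x)=K:=m\lambda$ such that any $n$ points with any non-negative weights satisfy*
$$\max_{i\le m}|l_i-\lambda_i|\ge\tfrac25\lambda n^{-1/4}\ge\tfrac1{10}Kn^{-3/4}.$$

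In (a) we have $\rho_i(K/n)=K\sqrt m/n$. The middle term of Theorem 3 is therefore attained for every admissible size and multiplicity of an eigenvalue. Table 1 lists the resulting rates.

| Eigenvalues | Braun's bound | Independent points | Best points | Best points and weights |
|---|---|---|---|---|
| arbitrary | – | $n^{-1/2}$ | $n^{-3/4}$ | $n^{-3/4}$ |
| $\lambda_j\le j^{-\alpha}$, $\alpha>1$ | $n^{\frac{1-\alpha}{2+3\alpha}}$ | $n^{-1/2}$ | $n^{-\frac{2\alpha+1}{2\alpha+2}}$ | $n^{-\frac{2\alpha+1}4}$ |
| $\lambda_j\le e^{-\alpha j}$, $\alpha>0$ | $n^{-1/3}(\log n)^2$ | $n^{-1/2}$ | $n^{-1}\sqrt{\log n}$ | $e^{-\Theta(\sqrt n)}$ |

*Table 1: The last three columns give the worst-case order of $\max_i|l_i-\lambda_i|$ over kernels with $k(x,x)\le1$. Each is both an upper and a lower bound. The column "Best points" is attained by the thinned sample of Theorem 3.*

## 3. The Basic Perturbation Bound

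**Proof (of Theorem 1)** The $j$th coordinates of $\phi$ and $u$ differ by the factor $(\lambda_j/(\omega_j\tilde\lambda_j))^{1/2}$. Hence the hypothesis gives, for finitely supported $y$,
$$\Big|y^\top\nu[\phi]y-\sum_j\lambda_jy_j^2\Big|\le\sum_j\frac{\lambda_j}{\tilde\lambda_j}\big(|\tilde\lambda_j-\lambda_i|+\eta\big)y_j^2 .$$

For $j\ge i$ the coefficient on the right is $\lambda_i-\lambda_j+\eta$. By continuity, $y^\top\nu[\phi]y\le(\lambda_i+\eta)\|y\|^2$ for all $y$ supported on $\{j\ge i\}$. The min-max principle gives $l_i\le\lambda_i+\eta$.

The lower bound is trivial if $\eta>\lambda_i$. Otherwise, for $y$ supported on $\{j\le i\}$,
$$y^\top\nu[\phi]y\ge\sum_{j\le i}\frac{\lambda_j}{\tilde\lambda_j}(\lambda_i-\eta)y_j^2\ge(\lambda_i-\eta)\|y\|^2,$$
so $l_i\ge\lambda_i-\eta$. ■

We record three consequences of (2):
$$\omega_j\le\frac1\eta\ \text{ for all }j,\qquad\omega_j\le\frac2{\lambda_i+\eta}\ \text{ for }j\notin J_i,\qquad\|\mu[u]\|\le\frac{2\lambda_i}\eta.\tag{4}$$

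## 4. The Error of a Thinned Sample

Theorems 2 and 3 follow from one estimate, Proposition 9. We prove it by comparing the change in each halving round with a Gaussian matrix.

### 4.1 A Gaussian Estimate

Let $Z=\sum_ag_aZ_a$ be a finite sum with symmetric finite rank coefficients $Z_a$ and centered, jointly Gaussian $g_a$. Put
$$\sigma(Z)^2=\|\mathrm EZ^2\|,\qquad v(Z)^2=\sup_{\|Y\|_{\rm HS}\le1}\mathrm E\langle Y,Z\rangle_{\rm HS}^2.$$
We need a form of Theorem A.3 which does not involve the ambient dimension.

**Lemma 7** *If $\sigma(Z)\le s$ and $\mathrm E\|Z\|_{\rm HS}^2\le Ds^2$ with $D\ge2$, then*
$$\mathrm E\|Z\|\le C\big(s+v(Z)\log^{3/2}D\big).$$

**Proof** We may take the $g_a$ independent and standard. Let $V=\mathrm EZ^2=\sum_aZ_a^2$. Let $P$ project onto its leading $\lceil D^2\rceil$ eigenvectors (all of them, if there are fewer), and let $Q=I-P$. Then
$$\|QVQ\|_{\rm HS}^2\le\|QVQ\|\operatorname{tr}V\le(\operatorname{tr}V)^2/D^2\le s^4.$$
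Each entry of $ZQZ$ is a Gaussian quadratic form, so
$$\mathrm E\|ZQZ-\mathrm E(ZQZ)\|_{\rm HS}^2\le2\sum_{a,b}\|Z_aQZ_b\|_{\rm HS}^2=2\|QVQ\|_{\rm HS}^2\le2s^4.$$
Since $\mathrm E(ZQZ)\preceq V$, we get $\mathrm E\|ZQ\|^2\le(1+\sqrt2)s^2$. Now use $\|Z\|\le\|PZP\|+2\|ZQ\|$ and apply Theorem A.3 to $PZP$, whose parameters $\sigma$ and $v$ do not exceed those of $Z$. ■

### 4.2 One Halving Round

Fix $i$ and $0<\delta<1$. Let $f=(\tilde\lambda_j^{1/2}\psi_j)_j$, and let $k_i(x,y)=\langle f(x),f(y)\rangle$ be the capped kernel. For the rest of Section 4 we assume that
$$k_i(x,x)\le K_i\le B\ \text{ for all }x,\qquad k_i^2\preceq B^2h.\tag{5}$$
Set $\beta=B/n$, $\tau=\max\{\lambda_i,\beta\}$, $d=d(\tau)$, $L=\log(3d/\delta)\ge1$, and
$$\Delta=\min\Big\{\sqrt{K_i\lambda_i/n},\ \ \rho_i(\beta),\ \ \rho_i(M\lambda_i/\sqrt n)\Big\}.$$
The third entry is included only if the eigenfunctions are bounded by $M$. We use (2) with
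$$\eta=A\Big(\sqrt{K_i\lambda_iL/N}+\Delta+\beta L^{3/2}\Big),$$
where the absolute constant $A\ge1$ will be chosen last. Until then, constants $C$ do not depend on $A$. Note that $K_i/n\le\beta\le\eta/A$.

For $t=T,\dots,0$, let $\nu_t$ be the empirical measure of the points when $n_t=2^tn$ of them remain. Put $U_t=\nu_t[u]$ and $U=\mu[u]$. Finally let
$$H=\{j:\lambda_j\ge\tau/2\},\qquad S_t=\sum_{j\notin H}[U_t]_{jj},$$
and observe that $|H|\le2d$.

**Lemma 8** *Let $t\ge1$, and condition on the procedure up to $\nu_t$. If $\|U_t-U\|\le1$ and $S_t\le6d/\delta$, then with probability at least $1-2^{-t}\delta/3$,*
$$\|U_{t-1}-U_t\|\le C2^{-t/2}A^{-1/2}.$$

**Proof** Let $F_a=f(y_a)f(y_a)^\top-f(y_a')f(y_a')^\top$ and $R=\operatorname{diag}(\sqrt{\omega_j})$. Then
$$U_{t-1}-U_t=\frac1{n_t}\sum_a\xi_aRF_aR.$$
By Theorem A.1, $\mathrm Ee^{\langle\theta,\xi\rangle}\le e^{100\,\theta^\top\Gamma\theta}$ for all $\theta$, where $\Gamma=(I+G)^{-1}$. Let $g\sim\mathcal N(0,\Gamma)$, and set $Z'=n_t^{-1}\sum_ag_aF_a$ and $Z=RZ'R$. We estimate the three quantities in Lemma 7.

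*The parameter $v$.* The Hilbert–Schmidt product of $f(x)f(x)^\top$ and $f(y)f(y)^\top$ is $k_i(x,y)^2$. By (5), the Gram matrix $G'$ of the $F_a$ therefore satisfies $G'\preceq B^2G$. Thus
$$v(Z')^2=n_t^{-2}\|\Gamma^{1/2}G'\Gamma^{1/2}\|\le4^{-t}\beta^2,\qquad v(Z)\le2^{-t}\beta/\eta.\tag{6}$$

*The parameter $\sigma$.* Let $z$ be a unit vector, and let $P_E$ be the projection onto a set $E$ of coordinates. Applying the bound on $v(Z')$ to each coordinate of $Z'Rz$ gives
$$\mathrm E\|P_EZz\|^2\le\frac{4^{-t}\beta^2}{\eta}\sum_{j\in E}\omega_j.\tag{7}$$
On the other hand, $\Gamma\preceq I$ gives
$$\mathrm E\|P_EZz\|^2\le\frac2{n_t}\int\|P_Eu\|^2\langle u,z\rangle^2d\nu_t\le\frac{4(\lambda_i+\eta)}{n_t\eta}\sup_x\|P_Eu(x)\|^2,\tag{8}$$
where we used $\|U_t\|\le1+2\lambda_i/\eta$.

For $E=J_i^c$, (4) gives $\|P_Eu\|^2\le2K_i/(\lambda_i+\eta)$. So (8) is at most $8K_i/(n_t\eta)\le8\cdot2^{-t}/A$.

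For $E=J_i$ there are three cases.

- If $\Delta=\rho_i(\beta)$, then (1) and $\eta\ge\Delta$ imply $\beta^2\sum_{j\in J_i}\omega_j\le\Delta$. So (7) is at most $2^{-t}/A$.
- If $\Delta=\sqrt{K_i\lambda_i/n}$, or if $\eta\ge\lambda_i$, use $\|u\|^2\le K_i/\eta$. Then (8) is at most $4K_i(\lambda_i+\eta)/(n_t\eta^2)\le8\cdot2^{-t}/A$.
- If $\Delta=\rho_i(M\lambda_i/\sqrt n)$ and $\eta<\lambda_i$, use $\|P_Eu\|^2\le2M^2\lambda_i\sum_{j\in J_i}\omega_j$. By (1), (8) is at most $16\cdot2^{-t}\Delta/\eta\le16\cdot2^{-t}/A$.

In all cases, $\sigma(Z)^2\le s^2:=24\cdot2^{-t}/A$.

*The Hilbert–Schmidt norm.* We have $\|Z\|_{\rm HS}^2\le\|P_HZP_H\|_{\rm HS}^2+2\|P_{H^c}Z\|_{\rm HS}^2$. Use (6) for the first term. For the second, sum the first inequality of (8) over an orthonormal basis of vectors $z$. This gives
$$\mathrm E\|Z\|_{\rm HS}^2\le|H|^2v(Z)^2+\frac{4K_i}{n_t\eta}S_t\le\frac{2^{-t}}A\Big(4d^2+\frac{24d}\delta\Big)\le\Big(\frac{3d}\delta\Big)^2s^2.$$

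Lemma 7 now yields
$$\mathrm E\|Z\|\le C\big(s+2^{-t}\beta L^{3/2}/\eta\big)\le C2^{-t/2}A^{-1/2}.$$
Apply Theorem A.2 to the set of vectors $\pm(z^\top RF_aRz/n_t)_a$ with $\|z\|=1$. On this set, $\theta^\top\Gamma\theta\le v(Z)^2$. With probability at least $1-2^{-t}\delta/3$ we obtain
$$\|U_{t-1}-U_t\|\le C\Big(\mathrm E\|Z\|+v(Z)\sqrt{\log(6\cdot2^t/\delta)}\Big).$$
By (6), the second summand is at most $2^{-t}\sqrt{3tL}\,\beta/\eta\le C2^{-t/2}/A$. ■

### 4.3 All Rounds

**Proposition 9** *Under (5), with probability at least $1-\delta$,*
$$|l_i-\lambda_i|\le C\Big(\sqrt{K_i\lambda_iL/N}+\Delta+\beta L^{3/2}\Big).$$

**Proof** We begin with the pool. The operator $\nu_T[f]-\mu[f]$ is a sum of independent centered terms of norm at most $K_i/N$. The sum of their second moments is dominated by $K_i\mu[f]/N$, which has norm at most $w=2K_i\tau/N$ and trace at most $wd$. By Theorem A.4 and $K_i/N\le\beta$, with probability at least $1-\delta/3$,
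$$\|U_T-U\|\le\frac C\eta\Big(\sqrt{wL}+\frac{K_iL}N\Big)\le\frac C\eta\Big(\sqrt{K_i\lambda_iL/N}+\beta L\Big)\le\frac CA.$$

Next, $\omega_j\le2/\tau$ for $j\notin H$. If $\tau=\lambda_i$, this follows from (4) because $j\notin J_i$. If $\tau=\beta$, it follows from $\eta\ge\beta$. Hence $\mathrm ES_T\le2d$. Each round keeps each point with probability $1/2$, so $S_T,\dots,S_0$ is a non-negative martingale. By the maximal inequality, $\max_tS_t\le6d/\delta$ with probability at least $1-\delta/3$.

Finally, the probability that in some round the hypotheses of Lemma 8 hold but its conclusion fails is at most $\delta/3$. Choose $A$ so that
$$\frac CA+\frac C{\sqrt A}\sum_{t\ge1}2^{-t/2}\le1.$$
Outside the three exceptional events, downward induction gives $\|U_t-U\|\le1$ for all $t$. Theorem 1, applied to $\nu_0$, gives $|l_i-\lambda_i|\le\eta$. ■

## 5. Estimates I and II: Bounded Eigenfunctions and Bounded Kernels

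It remains to verify (5) with one kernel $h$ for all $i$. By the Schur product theorem, $0\preceq k'\preceq k''$ implies $(k')^2\preceq(k'')^2$.

**Proof (of Theorem 2)** Define
$$q_r(x,y)=\frac1r\sum_{j\le r}\psi_j(x)\psi_j(y)+\frac1{\Lambda_{>r}}\sum_{j>r}\lambda_j\psi_j(x)\psi_j(y),\qquad h=\sum_{a\ge0}\frac{q_{2^a}^2}{8M^4(a+1)^2},\tag{9}$$
where the second sum in $q_r$ is omitted if $\Lambda_{>r}=0$. Since $q_r(x,x)\le2M^2$, we have $h(x,x)\le\pi^2/12<1$.

Given $i$, choose $r=2^a$ with $r/2<i\le r$. For $j\le r$ we have $\tilde\lambda_j\le2\lambda_i\le4\lambda_iD_i/r$. Also $\Lambda_{>r}\le\lambda_iD_i$. Comparing coefficients gives $k_i\preceq4\lambda_iD_iq_r$, and so
$$k_i^2\preceq128M^4\lambda_i^2D_i^2(a+1)^2h.$$
Since $a+1\le\log_2(4i)$, condition (5) holds with $K_i=2M^2\lambda_iD_i$ and $B=n\beta_i$.

Apply Proposition 9 with $\delta/(2i^2)$ in place of $\delta$. We have $d(\tau)\le d(\lambda_i)=D_i$ and $i\le D_i$, so $L\le3L_i$. A union bound over $i$ finishes the proof. ■

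**Proof (of Theorem 3)** Since $k_i\preceq k$, condition (5) holds with $K_i=B=K$. Let $i_0$ be the first index with $\lambda_{i_0}<K/n$, or $i_0=\infty$ if there is none.

For $i\le i_0$, the first $i-1$ eigenvalues each contribute one to $d_i$, so $d_i\ge i$. Proposition 9 with $\delta/(2i^2)$ in place of $\delta$ then has $L\le3L_i$. A union bound proves the claim for all $i\le i_0$.

For $i>i_0$ we have $L_i=L_{i_0}$ and $\lambda_i<K/n$. On the same event, $0\le l_i\le l_{i_0}\le CKL_i^{3/2}/n$, which proves the claim for these indices too. ■

**Proof (of Corollary 4)** Take $\delta=1/2$. From $\sum_j\lambda_j\le K$ we get $m_i\le2K/\lambda_i$ and $d_i\le1+\min\{n,K/\lambda_i\}$. Hence
$$\rho_i(K/n)\le\frac Kn\sqrt{\frac{2K}{\lambda_i}},\qquad L_i^{3/2}\le C\min\Big\{\sqrt{K/\lambda_i},\ \log^{3/2}(2n)\Big\}.$$
The sampling term in Theorem 3 is at most $K\sqrt{L_i}/n$. This gives the first claim. For the second, use the first entry of the minimum when $\lambda_i\ge K/\sqrt n$, and the second entry otherwise. ■

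## 6. Estimates III: Arbitrary Mercer Kernels

If $K_*=0$, the kernel has rank at most $r$. Theorem A.6 then gives a probability measure with at most $r^2+1\le n$ atoms and $\nu[\phi]=\mu[\phi]$, and there is nothing more to prove.

Assume $K_*>0$. In this section let
$$\tau=K_*/r,\qquad H=\{j:\lambda_j>\tau\},\qquad f^\theta=\big(\sqrt{\min(\lambda_j,\theta)}\,\psi_j\big)_j.$$
Then $|H|\le2r$ and $\int\|f^\tau\|^2d\mu\le2K_*$. Let $\mathcal L$ be the set of levels $\theta\in\{\tau,\tau/2,\tau/4,\dots\}$ with $\theta\ge K_*(\log n)^3/n$. Taking $c$ small forces $n$ to be large, so $\tau\in\mathcal L$ and $|\mathcal L|\le1+\log_2n$.

**Lemma 10** *There is an absolute constant $C_0$ such that, for all sufficiently small $c$, some measure $\nu$ with at most $n$ atoms has the following properties.*

*(i) It gives the same integrals as $\mu$ to $1$, to $\|f^\tau\|^2$, and to $\psi_j\psi_{j'}$ for $j,j'\in H$.*

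*(ii) $\|\nu[f^\theta]-\mu[f^\theta]\|\le C_0\sqrt{K_*\theta/n}$ for all $\theta\in\mathcal L$.*

**Proof** *A starting measure.* By Theorem A.6 there is a finitely supported $\nu$ which satisfies (i) and is also exact on $\psi_j\psi_{j'}$ for $j,j'\le p$. The leading $p\times p$ blocks of $\nu[f^\theta]$ and $\mu[f^\theta]$ agree. By exactness on $\|f^\tau\|^2$, the complementary diagonal blocks have trace at most $\Lambda_{>p}$. By positivity, the off-diagonal blocks have norm at most $\sqrt{\theta\Lambda_{>p}}$. For large $p$, (ii) therefore holds with constant one.

*Removing atoms.* Suppose $\nu$ has $m>n$ atoms, satisfies (i), and has $\|\nu[f^\theta]\|\le2\theta$ for all $\theta\in\mathcal L$. Put $F_a^\theta=w_af^\theta(x_a)f^\theta(x_a)^\top$. By (i), there are $q\ge m/2$ atoms with $\operatorname{tr}F_a^\tau\le4K_*/m$. We change only their weights, from $w_a$ to $w_a(1+z_a)$.

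Let $c_0$ be as in Theorem A.5. Let $V\subset\mathbb R^q$ consist of the vectors $z$ which preserve (i) and are orthogonal to all eigenvectors of the Gram matrix $[\langle F_a^\tau,F_b^\tau\rangle_{\rm HS}]$ with eigenvalue above $(2/c_0)(4K_*/m)^2$. This matrix has trace at most $q(4K_*/m)^2$. Hence, for small $c$,
$$\operatorname{codim}V\le4r^2+2+c_0q/2\le c_0q.$$

Let $g$ be standard Gaussian on $V$, and let $Z^\theta=\sum_ag_aF_a^\theta$. By the definition of $V$, $v(Z^\tau)\le CK_*/m$. The same bound holds for $Z^\theta$, which arises from $Z^\tau$ by multiplying on both sides with a diagonal contraction. Moreover,
$$\sigma(Z^\theta)^2\le\Big\|\sum_a(F_a^\theta)^2\Big\|\le8K_*\theta/m.$$
Each $Z^\theta$ acts on a fixed space of dimension at most $m$. Use Theorem A.3, Gaussian concentration and a union bound over $\mathcal L$. With probability at least $1/2$, for all $\theta\in\mathcal L$,
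$$\|Z^\theta\|\le C\Big(\sqrt{\frac{K_*\theta}m}+\frac{K_*(\log m)^{3/2}}m\Big)\le C\sqrt{\frac{K_*\theta}m}.$$
The last step uses $(\log m)^3/m\le(\log n)^3/n\le\theta/K_*$.

These inequalities define a closed symmetric convex subset of $V$. By Theorem A.5, it contains some $z\in[-1,1]^q$ with at least $c_0q$ coordinates equal to $\pm1$. After replacing $z$ by $-z$ if necessary, at least half of these equal $-1$. The new weights are non-negative and satisfy (i), and at most $(1-c_0/4)m$ of them are non-zero. Each $\nu[f^\theta]$ has changed by at most $C\sqrt{K_*\theta/m}$.

*Iteration.* Repeat this step until at most $n$ atoms remain. The values of $m$ exceed $n$ and decrease geometrically, so (ii) holds after every step with an absolute constant $C_0$. For small $c$, this implies
$$\|\nu[f^\theta]\|\le\theta+C_0\theta(\log n)^{-3/2}\le2\theta,$$
so the hypothesis of the next step is satisfied. ■

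**Proof (of Theorem 5)** Take $\nu$ from Lemma 10, and let $u$ be as in (2).

Suppose $\lambda_i\le2\tau$, and let $\theta$ be the smallest level in $\mathcal L$ with $\theta\ge\lambda_i/2$. Then $\tilde\lambda_j\le4\min(\lambda_j,\theta)$, so $u=Rf^\theta$ with $R$ diagonal and $\|R\|^2\le4/\eta$. By (ii), Theorem 1 applies with $\eta=4C_0\sqrt{K_*\theta/n}$. Since $\theta\le\max\{\lambda_i,2K_*(\log n)^3/n\}$, this is the claimed bound.

Suppose $\lambda_i>2\tau$. Put $\varepsilon=C_0\sqrt{r/n}$, which is at most $1/2$ for small $c$. The operator $\nu[f^\tau]-\mu[f^\tau]$ has norm at most $\varepsilon\tau$, and its $H\times H$ block vanishes. By (4), $u=Rf^\tau$ with $R_{jj}^2\le2\lambda_i/(\eta\tau)$ on $H$ and $R_{jj}^2\le2/\lambda_i$ off $H$. Bounding the off-diagonal part and the remaining diagonal block separately,
$$\|\nu[u]-\mu[u]\|\le2\varepsilon\sqrt{\tau/\eta}+\varepsilon.$$
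This is at most one for $\eta=16\varepsilon^2\tau=16C_0^2K_*/n$, so Theorem 1 applies again.

The uniform bound follows from the two cases because $r\ge c\sqrt n/2$. ■

## 7. Asymptotic Rates

Constants in this section may depend on $\alpha$, and we take $N\ge n^2$.

### 7.1 Case I: Bounded Eigenfunctions

We prove (3). For both types of decay, $D_i\le C_\alpha i$, and the sampling term in Theorem 2 is dominated by $\beta_iL_i^{3/2}$. It suffices to show $\rho_i(\gamma)\le C_\alpha\beta_i$ for $\gamma=\min\{\beta_i,M\lambda_i/\sqrt n\}$.

**Polynomial decay.** For $j\in J_i$ we have $j\le2i$ and $|\lambda_j-\lambda_i|\ge c_\alpha\lambda_i|j-i|/i$. Separating the term $j=i$ in (1) gives
$$\rho_i(\gamma)\le\gamma+C_\alpha\gamma^2\,\frac{i\log(2i)}{\lambda_i}\le\beta_i+C_\alpha\frac{M^2\lambda_i\,i\log(2i)}n\le C_\alpha\beta_i.$$

**Exponential decay.** Here $m_i\le C_\alpha$, so $\rho_i(\gamma)\le C_\alpha\gamma$.

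### 7.2 Case II: Bounded Kernel Function

We verify Table 1, with $K=1$, $\delta=1/2$ and $n$ large. For independent points the upper bound is classical (Rosasco et al., 2010), and a rank one kernel with non-constant $\psi_1^2$ attains it. The rest of the first row follows from Corollary 4 and Theorem 6(b).

**Polynomial decay.** We have $m_i\le(2/\lambda_i)^{1/\alpha}$. Let $\lambda_*=n^{-\alpha/(\alpha+1)}$. In Theorem 3, use $\sqrt{\lambda_i/n}$ for $\lambda_i\le\lambda_*$ and $\sqrt{m_i}/n$ for $\lambda_i>\lambda_*$. Both are $O(n^{-(2\alpha+1)/(2\alpha+2)})$, and the logarithmic term is smaller. Theorem 6(a) with $\lambda=\lambda_*$ and $m=\lfloor n^{1/(\alpha+1)}\rfloor$ matches this rate.

With weights, $\Lambda_{>r}=O(n^{(1-\alpha)/2})$, so Theorem 5 gives $O(n^{-(2\alpha+1)/4})$. Theorem 6(b) with $\lambda=m^{-\alpha}$ matches it.

**Exponential decay.** We have $d_i=O(\log n)$ for all $i$. If $\lambda_i\ge1/n$, then $m_i=O(\log n)$, and otherwise $\sqrt{\lambda_i/n}\le1/n$. So Theorem 3 gives $O(\sqrt{\log n}/n)$. Theorem 6(a) with $\lambda=n^{-1/2}$ and $m=\lfloor(\log n)/(2\alpha)\rfloor$ matches this rate.

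With weights, Theorem 5 and Theorem 6(b) with $\lambda=e^{-\alpha m}$ give $e^{-\Theta(\sqrt n)}$.

## 8. Examples

Both lower bounds use the edges of a complete graph as points. On $p+1$ vertices,
$$\sum_{a<b}(e_a-e_b)(e_a-e_b)^\top=(p+1)\Pi,$$
where $\Pi$ projects onto the orthogonal complement of the constant vectors. In each example $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$, and $\mu[\varphi]$ equals $\lambda$ times the identity on the $m$-dimensional span of the features. Therefore
$$\max_{i\le m}|l_i-\lambda_i|=\|\nu[\varphi]-\mu[\varphi]\|.$$

### 8.1 An Example for Equal Weights

We arrange that each edge would have to be chosen a half-integer number of times.

**Proof (of Theorem 6(a))** Let $s=n\lambda/K\ge1$ and $p=\min\{m,\lfloor s\rfloor\}$, so that $p+1\le2s$. Let $t$ be the smallest element of $\mathbb Z+\frac12$ with $t\ge2s/(p+1)$. Then $t\le4s/(p+1)$, so
$$\kappa:=\frac{Ks}{t(p+1)}\in[K/4,K/2].$$

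Give each edge $\{a,b\}$, $a<b$, the mass $t/n$ and the feature $\sqrt\kappa(e_a-e_b)$. The edges contribute $\lambda\Pi$ to $\mu[\varphi]$ and have total mass at most $2p\lambda/K$. Add $m-p$ points of mass $\lambda/K$, with features of length $\sqrt K$ in new orthogonal directions. The mass used so far is at most $2m\lambda/K\le1$. Put the rest on a point with feature zero.

If the edge $\{a,b\}$ is chosen $n_{ab}$ times, the $(a,b)$ entry of $\nu[\varphi]-\mu[\varphi]$ has modulus $\kappa|n_{ab}-t|/n\ge K/(8n)$. The row of any vertex contains $p$ such entries, so the norm is at least $K\sqrt p/(8n)$. The claim follows from $p\ge\min\{m,s\}/2$. ■

### 8.2 An Example for Arbitrary Weights

Here the obstruction is that a graph with few edges has a vertex of small degree.

**Proof (of Theorem 6(b))** Let $\mu$ be uniform on the edges of the complete graph with $m+1$ vertices, with features $\sqrt{m\lambda/2}\,(e_a-e_b)$. Then $\mu[\varphi]=\lambda\Pi$ and $k(x,x)=m\lambda$. The discrete cosine basis $(z_j)$ of the range of $\Pi$ has entries bounded by $\sqrt{2/(m+1)}$. So the eigenfunctions $\sqrt{m/2}\,(z_j(a)-z_j(b))$ are bounded by $2$.

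Given $n$ edges, some vertex $a$ has at most $2n/(m+1)\le\sqrt n/2$ neighbors. Let $S$ consist of $a$ and these neighbors, so that $|S|\le\frac32\sqrt n\le(m+1)/2$. Every chosen edge at $a$ has both ends in $S$. Whatever the weights,
$$e_a^\top\nu[\varphi]\mathbf 1_S=0,\qquad e_a^\top\mu[\varphi]\mathbf 1_S=\lambda\Big(1-\frac{|S|}{m+1}\Big)\ge\frac\lambda2.$$
Hence $\|\nu[\varphi]-\mu[\varphi]\|\ge\lambda/(2\sqrt{|S|})\ge\frac25\lambda n^{-1/4}$. Finally, $\lambda=K/m\ge K/(4\sqrt n)$. ■

## 9. Related Work

For independent samples, scaling bounds stronger than those of Braun (2006) are known. Gittens and Tropp (2011) give Chernoff bounds for interior eigenvalues. Araya Valdivia (2018) and Barzilai and Shamir (2024) obtain relative bounds without gap conditions. Reiß and Wahl (2020), Jirak and Wahl (2020, 2023), and Stankewitz and Wahl (2026) exploit the position of the neighboring eigenvalues, and the sum in (1) is a regularized relative of their relative rank. Bae and Polonik (2026) derive first order expansions. All of these results are subject to the $n^{-1/2}$ limit. For $N=n$, our estimates are of a type obtainable from the matrix Bernstein inequality, and we claim no advance in that case.

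Random principal submatrices need of the order of $\varepsilon^{-2}$ rows to reproduce all normalized eigenvalues up to $\varepsilon$ (see Bhattacharjee et al., 2021; Swartworth and Woodruff, 2024). For positive semidefinite matrices, our results give $\varepsilon^{-4/3}$ as the optimal order for a chosen submatrix.

Deliberately chosen points are studied in spectral sparsification and norm discretization (Batson et al., 2012; Marcus et al., 2015; Chkifa et al., 2026). These results compare quadratic forms, and the eigenvalue errors they imply are still of order $n^{-1/2}$. Karnin and Liberty (2019) obtain covariance coresets with error $O(\sqrt D/n)$ in dimension $D$. In Theorem 3 the local count $m_i$ replaces $D$, which may be infinite. Kernel thinning (Dwivedi and Mackey, 2024; Carrell et al., 2025) controls integration errors, and its gain in maximum mean discrepancy depends on regularity or approximate low rank. Positive rules which are exact on a subspace are used by Hayakawa et al. (2022) for integration and by Cloninger et al. (2026) in place of random features.

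Several ingredients of our proofs come from elsewhere. Adding the identity to the Gram matrix, so that the signs are both balanced and subgaussian, is the idea of Harshaw et al. (2024). Suppressing the large directions of the covariance in order to apply the inequality of Bandeira et al. (2023) is due to Bansal et al. (2023). Lemma 10 combines their device with the reweighting scheme of Reis and Rothvoss (2020). The argument in Section 8.2 adapts the lower bound for sparsifiers of the complete graph in Batson et al. (2012). To our knowledge, the resulting eigenvalue bounds and the optimal rates for chosen points in Table 1 are new.

## 10. Conclusion and Outlook

A kernel matrix built on well chosen points has eigenvalue errors which scale with the eigenvalue and decay faster than the stochastic rate. For bounded kernels, the rate is $1/n$ for each fixed eigenvalue and exactly $n^{-3/4}$ for the whole spectrum in the worst case. Three questions remain.

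(i) We do not know whether the factor $L_i^{3/2}$ is needed. It does not affect Table 1, but it can dominate for eigenvalues near $K/n$ and for well separated ones. Also, our lower bounds concern classes of kernels and do not show that $\rho_i$ is optimal for every individual spectrum.

(ii) The constructions in Theorems 2 and 5 use the Mercer expansion. It would be useful to carry them out from kernel evaluations alone, as in Theorem 3.

(iii) The selection takes polynomial time but examines the whole pool. Our results concern the accuracy attainable at a given matrix size, and they do not give a faster way to compute the eigenvalues of the pool. Whether the same bounds can be reached in nearly linear time is open.

## Appendix A. Supplementary Results

### A.1 Signs and Random Matrices

**Theorem A.1** (Bansal et al., 2019) *Given vectors $b_1,\dots,b_q$ of norm at most one, the Gram–Schmidt walk produces in polynomial time random signs $\xi_a$ with $\mathrm E\exp\langle\theta,\sum_a\xi_ab_a\rangle\le\exp(20\|\theta\|^2)$ for all $\theta$.*

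**Theorem A.2** (Talagrand's comparison theorem; Vershynin, 2018, Theorems 8.5.5 and 8.6.1) *Let $g\sim\mathcal N(0,\Gamma)$, and let $\xi$ satisfy $\mathrm Ee^{\langle\theta,\xi\rangle}\le e^{100\,\theta^\top\Gamma\theta}$ for all $\theta$. For a bounded symmetric set $\mathcal T\subset\mathbb R^q$, with probability at least $1-\delta$,*
$$\sup_{\theta\in\mathcal T}\langle\theta,\xi\rangle\le C\Big(\mathrm E\sup_{\theta\in\mathcal T}\langle\theta,g\rangle+\sqrt{\log(2/\delta)}\,\sup_{\theta\in\mathcal T}\sqrt{\theta^\top\Gamma\theta}\Big).$$

**Theorem A.3** (Bandeira et al., 2023; in this form, Bansal et al., 2023, Theorem 2.1) *A centered symmetric Gaussian matrix $Z$ of size $p$ satisfies $\mathrm E\|Z\|\le C(\sigma(Z)+v(Z)\log^{3/2}(2p))$.*

**Theorem A.4** (Tropp, 2015, Theorem 7.7.1; Minsker, 2017) *Let $Y_a$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|Y_a\|\le b$. Suppose $V=\sum_a\mathrm EY_a^2$ has $\|V\|\le w$ and $\operatorname{tr}V\le wd$, where $d\ge1$. With probability at least $1-\delta$,*
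$$\Big\|\sum_aY_a\Big\|\le C\Big(\sqrt{w\log(3d/\delta)}+b\log(3d/\delta)\Big).$$

This form follows from the matrix statement by applying it to finite-dimensional compressions of $\pm Y_a\oplus0$, with the variance majorant $V\oplus w$, and passing to the limit.

### A.2 Partial Colorings and Quadrature

**Theorem A.5** (Rothvoss, 2017, Lemma 9) *There is an absolute $c_0>0$ with the following property. Let $q\ge1/c_0$, and let $V\subset\mathbb R^q$ be a subspace of codimension at most $c_0q$. Every closed symmetric convex subset of $V$ with standard Gaussian measure at least $1/2$ in $V$ contains a point of $[-1,1]^q$ with at least $c_0q$ coordinates equal to $\pm1$.*

**Theorem A.6** (Richter, 1957; see also Bayer and Teichmann, 2006) *For any $p$ real $\mu$-integrable functions, there is a non-negative measure with at most $p$ atoms which gives them the same integrals as $\mu$.*

## References

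E. Araya Valdivia. Relative concentration bounds for the spectrum of kernel matrices. arXiv:1812.02108, 2018.

E. Bae and W. Polonik. First-order asymptotic expansions for spectral convergence of compact self-adjoint operators on general spectral subsets, with application to kernel Gram matrices. arXiv:2602.00999, 2026.

A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234, 2023.

N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. *Theory of Computing*, 15, 2019.

N. Bansal, H. Jiang, and R. Meka. Resolving matrix Spencer conjecture up to poly-logarithmic rank. *STOC*, 2023. arXiv:2208.11286.

D. Barzilai and O. Shamir. Simple relative deviation bounds for covariance and Gram matrices. arXiv:2410.05754, 2024.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

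C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. *Proceedings of the AMS*, 134, 2006.

R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, and A. Ray. Sublinear time eigenvalue approximation via random sampling. arXiv:2109.07647, 2021.

M. L. Braun. Accurate error bounds for the eigenvalues of the kernel matrix. *Journal of Machine Learning Research*, 7:2303–2328, 2006.

A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey. Low-rank thinning. *ICML*, 2025.

A. Chkifa, M. Dolbeault, D. Krieg, and M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719, 2026.

A. Cloninger, Q. T. Le Gia, and H. N. Mhaskar. Spectral bounds for kernel quadrature. arXiv:2609.00553, 2026.

R. Dwivedi and L. Mackey. Kernel thinning. *Journal of Machine Learning Research*, 25, 2024.

A. Gittens and J. A. Tropp. Tail bounds for all eigenvalues of a sum of random matrices. arXiv:1104.4513, 2011.

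C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119, 2024.

S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.

M. Jirak and M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. *Proceedings of the AMS*, 148, 2020. arXiv:1803.03868.

M. Jirak and M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. *Advances in Mathematics*, 412, 2023.

Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.

V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 6, 2000.

A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182, 2015.

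S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 127, 2017.

V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

M. Reiß and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics*, 48, 2020.

H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM*, 3, 1957.

L. Rosasco, M. Belkin, and E. De Vito. On learning with integral operators. *Journal of Machine Learning Research*, 11, 2010.

T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM Journal on Computing*, 46, 2017.

B. Stankewitz and M. Wahl. Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning. arXiv:2606.16373, 2026.

W. Swartworth and D. P. Woodruff. Tight sampling bounds for eigenvalue approximation. arXiv:2411.03227, 2024.

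J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
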